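\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\labelenumi}{\upshape(\arabic{enumi})}

\begin{document}
\title{The Exact Number of Test-Points for\\ Measure Transformed Independent Subspace Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how many measure-transformed (MT) covariance matrices are needed to separate independent vector-valued sources by joint block diagonalization. Todros and Hero proved that one Gaussian MT-covariance, of any prescribed width and at almost any test-point, separates a unitary mixture of scalar sources of which at most one is Gaussian. We prove that $M$ such matrices separate any number of sources of dimension less than $M(M+3)$ that have no independent Gaussian coordinate, together with one further source that is arbitrary. No moments or densities are assumed. The bound is exact: for every $M$ and every width there are sources of dimension $M(M+3)$ for which every choice of $M$ test-points fails. The same threshold holds for the exponential MT-function when the moment generating function is finite everywhere. Hence about $\sqrt d$ test-points suffice for sources of dimension $d$. We also show that no other way of processing these matrices can manage with asymptotically fewer.
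\end{abstract}

\section{Introduction}
\label{Intro}
Independent component analysis (ICA) recovers independent scalar sources from an unknown invertible linear mixture. In independent subspace analysis (ISA) the sources are vectors, and the coordinates within a source may be dependent \citep{Cardoso}. Unlike the ICA model, the ISA model is satisfied by every random vector with a finite non-singular covariance, and its finest decomposition is essentially unique \citep{Theis06,Gutch}. Uniqueness is a property of the whole distribution, however. It does not say how many summary statistics are needed to find the decomposition.

For scalar sources, reweighted covariance matrices answer this question. \citet{Yeredor} used Hessians of the cumulant generating function at several test-points. \citet{MTICA} placed this method in a general measure transformation framework and introduced the Gaussian MT-covariance. Their Theorem~3 states that a random variable is Gaussian exactly when its Gaussian MT-variance is constant on an interval of test-points. Their main result, Theorem~4, deduces that one Gaussian MT-covariance identifies a unitary mixing matrix, for every width and almost every test-point, if at most one source is Gaussian. Later work gave finite-sample guarantees for scalar sources, using Fourier weights \citep{GVX} or Gaussian weights \citep{AGNR}.

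For vector sources the known guarantees are conditional or partial. \citet{Theis05} used characteristic functions for sources of equal dimension. The method closest to ours is that of \citet{Nordhausen}, which whitens with one scatter matrix, diagonalizes a second, and groups the resulting coordinates with a third. It relies on different sources producing different eigenvalues. \citet{Szabo} give distributional conditions under which ICA followed by grouping solves ISA. In the related problem of removing a Gaussian subspace, \citet{Tan} proved that two reweighted matrices reveal at least one non-Gaussian direction. We are not aware of an earlier determination of the number of test-points needed for arbitrary vector sources.

In this paper we find that number in the setting of \citet{MTICA}, where the width is prescribed and only the test-points are generic. The obstacle has no scalar counterpart. The MT-covariance of a random vector can have an eigenvalue that does not depend on the test-point although the vector has no independent Gaussian coordinate, because the eigenvector may turn as the test-point moves. This resembles the forms with vanishing Hessian that are not cones, found by \citet{Gordan}. The moving eigenspaces at several test-points can even intersect, and then joint block diagonalization can mix different sources. We determine the least dimension in which this happens.

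The results are as follows.
(1)~For every width, almost every choice of $M$ test-points separates sources of dimension less than $M(M+3)$ without independent Gaussian coordinates, whatever their number. The case $M=1$ contains Theorem~4 of \citet{MTICA} and extends it to sources of dimension two and three.
(2)~The statement is false in dimension $M(M+3)$, for every $M$ and every width. For sources with identity covariance it is false once dimension $M(M+3)+1$ is allowed.
(3)~One more test-point yields the whole ISA decomposition, including the number and dimensions of the sources and the Gaussian subspace.
(4)~Parallel results hold for the exponential MT-function.
(5)~Any rule based on these matrices needs $(1-o(1))\sqrt d$ test-points for sources of dimension up to $d$.
Like the theorem they extend, these are statements about population matrices.

Section~\ref{Review} recalls the ISA model, and Section~\ref{MTISA} defines the MT-covariance and the notion of separation. The main theorem is stated in Section~\ref{Gauss} and its exponential version in Section~\ref{Expo}. Section~\ref{Lower} gives the lower bounds, and Section~\ref{Conc} concludes. All proofs are collected in the Appendices.

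\section{Independent subspace analysis: Review}
\label{Review}
\subsection{Preliminaries}
A random vector is \emph{white} if its covariance is the identity. Constants are counted as Gaussian random variables. ``Almost every'' refers to Lebesgue measure. We often use the fact that a real-analytic function on a connected open set either vanishes identically or is non-zero almost everywhere.

\begin{Definition}
Let $X$ be a random vector in $\R^d$. It \emph{splits along} a subspace $\cV$ if its orthogonal projections onto $\cV$ and $\cV^\perp$ are independent. It is \emph{irreducible} if it splits only along $\{0\}$ and $\R^d$. A unit vector $v$ is a \emph{Gaussian direction} of $X$ if $v^TX$ is Gaussian and $X$ splits along $\R v$.
\end{Definition}

An irreducible non-Gaussian vector has no Gaussian direction. In particular, this applies to every non-Gaussian random variable.

\subsection{Independent subspace analysis}
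We consider the unitary mixing model
\begin{equation}
\label{Model}
Z=US=\sum_{k=0}^{L}U_kS_k ,
\end{equation}
where $U=[U_0,\ldots,U_L]\in\R^{p\times p}$ is an unknown orthogonal matrix and the sources $S_k\in\R^{p_k}$ are mutually independent. The source $S_0$ may be absent. The aim is to find the \emph{source subspaces} $\cV_k=\operatorname{range}U_k$.

An invertible mixture of sources with finite non-singular covariances takes the form (\ref{Model}) after whitening, with white sources. Conversely, any white vector can be split repeatedly until its factors are irreducible. Collecting the Gaussian factors into $S_0$ gives a representation (\ref{Model}) in which $S_0$ is white Gaussian and $S_1,\ldots,S_L$ are irreducible and non-Gaussian. We call it an \emph{irreducible representation}. Whiteness is assumed below only where it is stated.

\section{Measure transformed ISA}
\label{MTISA}
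\subsection{The measure-transformed covariance}
Following \citet{MTICA}, the MT-covariance $\Sigma_X(t)$ of $X\in\R^d$ at the test-point $t$ is the covariance of the probability measure with density $u(x;t)/\E[u(X;t)]$ with respect to the law $P_X$. The MT-function $u$ is either Gaussian or exponential:
\[
u_{\rm G}(x;t)=\exp\Big(-\frac{\|x-t\|^2}{2\tau^2}\Big),\qquad u_{\rm E}(x;t)=\exp(t^Tx).
\]
The width $\tau>0$ is fixed throughout. Whenever $u_{\rm E}$ is used, the moment generating function is assumed finite near the origin, and test-points range over the interior of its domain.

Both matrices are Hessians. For $u_{\rm E}$ let $\mu=P_X$. For $u_{\rm G}$ let $\mu$ be the probability measure with density proportional to $\exp(-\|x\|^2/2\tau^2)$ with respect to $P_X$. Put
\begin{equation}
\label{Laplace}
\cL(\theta)=\int e^{\theta^Tx}\,d\mu(x),\qquad K=\log\cL,\qquad \Gamma=\nabla^2K ,
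\end{equation}
and let $\Theta$ be the interior of the convex set $\{\cL<\infty\}$. Then $\cL$ is holomorphic on $\Theta+i\R^d$, and $\Gamma(\theta)\succeq0$ is the covariance of the measure $d\mu_\theta=e^{\theta^Tx-K(\theta)}d\mu$. For $u_{\rm E}$ we have $\Sigma_X(t)=\Gamma(t)$. For $u_{\rm G}$ we have $\Sigma_X(t)=\Gamma(t/\tau^2)$, and $\Theta=\R^d$ for every law $P_X$.

The next lemma describes what can be read from the MT-covariances at all test-points.

\begin{Lemma}
\label{Split}
For either MT-function:
\begin{enumerate}
\item $X$ splits along $\cV$ if and only if $\cV$ is invariant under $\Sigma_X(t)$ for all $t$.
\item A unit vector $v$ is a Gaussian direction of $X$ if and only if there is a constant $c$ with $\Sigma_X(t)v=cv$ for all $t$.
\end{enumerate}
[See Appendix~\ref{SplitProof} for the proof.]
\end{Lemma}

\subsection{Separating test-points}
Both MT-functions factor over orthogonal subspaces. Under (\ref{Model}), therefore,
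\begin{equation}
\label{Block}
\Sigma_Z(t)=U\diag\big(\Sigma_{S_0}(U_0^Tt),\ldots,\Sigma_{S_L}(U_L^Tt)\big)U^T .
\end{equation}
A finest joint block diagonalization of a set of symmetric matrices is an orthogonal decomposition of $\R^p$ into minimal non-zero common invariant subspaces. See \citet{Murota} for its computation.

\begin{Definition}
The test-points $t_1,\ldots,t_M$ \emph{separate the sources} if every minimal non-zero common invariant subspace of $\Sigma_Z(t_1),\ldots,\Sigma_Z(t_M)$ lies in a single source subspace.
\end{Definition}

Thus no finest joint block diagonalization mixes two sources. For $M=1$, separation means that the diagonal blocks in (\ref{Block}) have disjoint spectra. For scalar sources this is the property of distinct diagonal entries established in Theorem~4 of \citet{MTICA}.

\section{Gaussian-MTISA}
\label{Gauss}
In this section the MT-function is $u_{\rm G}$, with an arbitrary fixed width.

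\subsection{The Gaussian MT-covariance of a vector source}
The following theorem detects a Gaussian direction from $M$ test-points at a time. The vector $v$ in (\ref{Common}) may depend on the test-points, which is what distinguishes the theorem from Lemma~\ref{Split}.

\begin{Theorem}
\label{Gaussianity}
Let $M\geq1$, and let $X$ be any random vector of dimension $d<M(M+3)$. Then $X$ has a Gaussian direction if and only if there is a constant $c$ such that the equations
\begin{equation}
\label{Common}
\Sigma_X(t_m)v=cv,\qquad m=1,\ldots,M,
\end{equation}
have a non-zero solution $v$ for all $(t_1,\ldots,t_M)$ in a set of positive measure.
[See Appendix~\ref{GaussianityProof} for the proof.]
\end{Theorem}

For $d=M=1$ this gives Theorem~3 of \citet{MTICA}. A direct use of Lemma~\ref{Split} covers only $d\leq M$: in the absence of a Gaussian direction, each new generic test-point lowers the dimension of a non-zero solution space by at least one. The quadratic bound has two parts. If (\ref{Common}) is always solvable and there is no Gaussian direction, we show that $\Sigma_X(t)-cI$ generically has nullity at least $M^2$ and rank at least $3M$.

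\subsection{Identifiability of the source subspaces under $M$ Gaussian MT-covariances}
Theorem~\ref{Gaussianity} leads to the main result.

\begin{Theorem}
\label{Main}
In the model (\ref{Model}) let $S_0$ be arbitrary. Assume that each of $S_1,\ldots,S_L$ has no Gaussian direction and has dimension less than $M(M+3)$. Then, for every $\tau>0$, almost every $(t_1,\ldots,t_M)\in(\R^p)^M$ separates the sources.
[See Appendix~\ref{MainProof} for the proof.]
\end{Theorem}

So one, two and three test-points handle sources of dimension up to $3$, $9$ and $17$, respectively. For sources of dimension at most $d$ it is enough to take
\begin{equation}
\label{Mstar}
M^*(d)=\min\{M:M(M+3)>d\}=\Big\lfloor\frac{\sqrt{4d+9}-1}{2}\Big\rfloor
\end{equation}
test-points. This number depends neither on $L$ nor on $p$.

\subsection{The Gaussian-MTISA algorithm}
A finest joint block diagonalization may cut a source subspace into several pieces. Algorithm~\ref{Alg} joins the pieces with one more matrix. This grouping step follows \citet{Nordhausen} and \citet{Murota}.

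\begin{algorithm}[htbp]
\caption{MTISA}\label{Alg}
\textbf{Input:} The MT-covariance function of a white vector $Z$, and an integer $M$.
\begin{algorithmic}[1]
\State Draw $t_1,\ldots,t_M$ independently from a distribution with a density.
\State Set $\cW_0=\bigcap_{m\leq M}\ker(\Sigma_Z(t_m)-c_0I)$, where $c_0=\tau^2/(1+\tau^2)$.
\State Decompose $\cW_0^\perp$ orthogonally into minimal common invariant subspaces $\cW_1,\ldots,\cW_n$ of these $M$ matrices. Let $\Pi_i$ be the orthogonal projector onto $\cW_i$.
\State Draw $t_{M+1}$ in the same way, and join $i$ and $j$ by an edge if $\Pi_i\Sigma_Z(t_{M+1})\Pi_j\neq0$.
\end{algorithmic}
\textbf{Output:} $\cW_0$, and the sum of the $\cW_i$ over each connected component of the graph.
\end{algorithm}

\begin{Corollary}
\label{Full}
Let (\ref{Model}) be an irreducible representation of a white vector $Z$, with $p_k<M(M+3)$ for $k\geq1$. With probability one, Algorithm~\ref{Alg} returns $\cW_0=\cV_0$ and, in some order, $\cV_1,\ldots,\cV_L$.
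[See Appendix~\ref{FullProof} for the proof.]
\end{Corollary}

In particular, $M^*(p)+1$ matrices of any one width determine the ISA decomposition of every white vector in $\R^p$.

\section{Exponential-MTISA}
\label{Expo}
The proofs depend on the MT-function only through (\ref{Laplace}), (\ref{Block}) and Lemma~\ref{Split}. They therefore extend to the matrices used by \citet{Yeredor}.

\begin{Theorem}
\label{ExpTh}
Let the MT-function be $u_{\rm E}$, and put $c_0=1$ in Algorithm~\ref{Alg}.
\begin{enumerate}
\item If the moment generating function is finite everywhere, Theorems~\ref{Gaussianity} and~\ref{Main} and Corollary~\ref{Full} hold with the same dimension bound.
\item If it is only assumed finite near the origin, they hold with $M(M+2)$ in place of $M(M+3)$.
\end{enumerate}
[See Appendix~\ref{ExpProof} for the proof.]
\end{Theorem}

Since $(M+1)(M+3)>M(M+3)$, the weaker assumption costs at most one test-point.

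\section{Necessity of the number of test-points}
\label{Lower}
The dimension bound cannot be raised. The sources in the next theorem depend on $M$ and on the prescribed MT-function, but not on the test-points.

\begin{Theorem}
\label{Sharp}
Fix $M\geq1$, and fix either $u_{\rm G}$ with any width or $u_{\rm E}$. There is an irreducible non-Gaussian vector $X$, whose law is a finite mixture of Gaussians, such that (\ref{Common}) has a non-zero solution for one constant $c$ and all $t_1,\ldots,t_M$. No $M$ test-points separate two independent copies of $X$. The vector $X$ can be chosen in either of two ways:
\begin{enumerate}
\item of dimension exactly $M(M+3)$;
\item white, of dimension at most $M(M+3)+1$ for $u_{\rm G}$ and at most $M(M+3)+2$ for $u_{\rm E}$.
\end{enumerate}
[See Appendix~\ref{SharpProof} for the proof.]
\end{Theorem}

By Theorems~\ref{Main} and~\ref{Sharp}, $M^*(d)$ is exactly the number of Gaussian test-points needed for separation in the model (\ref{Model}) with sources of dimension at most $d$. It is also the exact number for white sources, except possibly when $d$ has the form $M(M+3)$, where it may be too large by one.

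Separation concerns joint block diagonalization. The following proposition shows that other uses of the matrices cannot do much better.

\begin{Proposition}
\label{AnyRule}
Fix either MT-function, let $M\geq1$, and put $M'=M+\lfloor\sqrt M\rfloor$. There is a white irreducible non-Gaussian vector $X$ of dimension at most $M'(M'+3)+2$ with the following property. If $S$ consists of two independent copies of $X$, then no Borel function of $(t_m,\Sigma_{US}(t_m))_{m\leq M}$ returns the unordered pair of source subspaces for every orthogonal $U$ and, given $U$, almost every $(t_1,\ldots,t_M)$.
[See Appendix~\ref{AnyRuleProof} for the proof.]
\end{Proposition}

Together with Corollary~\ref{Full}, this shows that the least number of test-points from which any rule can determine the decomposition, for white sources of dimension at most $d$, is $(1+o(1))\sqrt d$.

\section{Conclusion}
\label{Conc}
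The single-matrix identifiability theorem of measure-transformed ICA is the first case of an exact rule: at any prescribed width, $M$ generic test-points separate all sources of dimension less than $M(M+3)$ that have no Gaussian direction, and they can fail in dimension $M(M+3)$. Two small gaps remain. For white sources we have not decided dimension $M(M+3)$, nor dimension $M(M+3)+1$ in the exponential case. For moment generating functions that are finite only locally, the number of exponential test-points is determined to within one. Finite-sample error bounds would require a quantitative form of Theorem~\ref{Gaussianity}, which is not pursued here.

\appendix
\section{Proof of Lemma \ref{Split}}
\label{SplitProof}
(1) If $X$ splits along $\cV$, then so does each transformed measure, because the MT-function factors. The cross-covariance between $\cV$ and $\cV^\perp$ then vanishes. Conversely, invariance of $\cV$ means that the mixed second derivatives of $K$ vanish. Hence $K(\theta'+\theta'')=K(\theta')+K(\theta'')$ for small $\theta'\in\cV$ and $\theta''\in\cV^\perp$. A Laplace transform near the origin determines its measure, so $\mu$ is a product measure. The density $dP_X/d\mu$ factors, so $P_X$ is a product measure too.

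(2) A Gaussian direction has constant MT-variance, by completing the square, and it is an eigenvector by (1). Conversely, let $\Gamma(\theta)v=cv$ for all $\theta$. By (1), $X$ splits along $\R v$. The function $s\mapsto K(sv)$ is quadratic near zero, so $v^Tx$ is Gaussian under $\mu$. For $u_{\rm E}$ this finishes the proof. For $u_{\rm G}$, the law of $v^TX$ is a probability measure proportional to $e^{x^2/2\tau^2}$ times a Gaussian law, and hence is Gaussian. \qed

\section{Proof of Theorem \ref{Gaussianity}}
\label{GaussianityProof}
We use the notation (\ref{Laplace}) and prove the following statement about Laplace transforms.

\begin{Proposition}
\label{Core}
Let $\mu$ be a probability measure on $\R^d$ with $0\in\Theta$, let $c\in\R$, and put $H(\theta)=\Gamma(\theta)-cI$. Assume that
\begin{enumerate}
\item[\upshape(a)] for all $\theta_1,\ldots,\theta_M\in\Theta$, the matrices $H(\theta_m)$ have a common non-zero null vector;
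\item[\upshape(b)] no non-zero vector is a null vector of $H(\theta)$ for all $\theta\in\Theta$.
\end{enumerate}
Let $\rho$ be the maximal rank of $H$. Then $d-\rho\geq M^2$ and $\rho\geq2M$. If $\Theta=\R^d$, then $\rho\geq3M$.
\end{Proposition}

Theorem~\ref{Gaussianity} follows from this. A Gaussian direction solves (\ref{Common}) by Lemma~\ref{Split}. Conversely, solvability of (\ref{Common}) means that all $d\times d$ minors of the matrix obtained by stacking the $H(\theta_m)$ vanish. These minors are analytic on $\Theta^M$, so solvability on a set of positive measure gives (a). If $X$ has no Gaussian direction, Lemma~\ref{Split} gives (b). Since $\Theta=\R^d$, we obtain $d\geq M^2+3M$, contrary to the hypothesis.

The rest of this appendix proves Proposition~\ref{Core}. Let $\Omega\subseteq\Theta$ be the open set on which $H$ has rank $\rho$. By (a), $\rho<d$. Put $F(\theta)=\nabla K(\theta)-c\theta$, so that $DF=H$. For $\theta\in\Omega$ let $N(\theta)=\ker H(\theta)$, and for $v\in N(\theta)$ let
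\[
T_v=\partial_vH(\theta),\qquad C_v=H(\theta)^+T_v ,
\]
where $H^+$ is the Moore--Penrose inverse. The base point $\theta$ is omitted when it is clear. The matrix $T_v$ is symmetric and linear in $v$. By symmetry of third derivatives,
\begin{equation}
\label{Sym}
T_vy=(\partial_yH)v\qquad\text{for all }y\in\R^d .
\end{equation}

\subsection{The covariance along a null direction}
The real part of the next lemma is the classical description of the nullity foliation of a degenerate Hessian \citep{Hartman,Ferus}. Nilpotency comes from the fact that $K$ is a log-Laplace transform.

\begin{Lemma}
\label{Lines}
Let $\theta\in\Omega$ and $v\in N(\theta)$. Then $T_v$ vanishes on $N(\theta)$, and $C_v$ is nilpotent. For all $s\in\R$ we have $\theta+sv\in\Omega$, $N(\theta+sv)=N(\theta)$, $F(\theta+sv)=F(\theta)$, and
\begin{equation}
\label{Resolvent}
H(\theta+sv)=H(I-sC_v)^{-1}=H+sT_v+s^2T_vH^+T_v+s^3T_vH^+T_vH^+T_v+\cdots ,
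\end{equation}
where the sum is finite. If $\Theta=\R^d$, then $C_v^3=0$.
\end{Lemma}

\begin{proof}
By the constant rank theorem, $F$ maps a neighborhood of $\theta$ onto a $\rho$-dimensional manifold, with connected fibers of dimension $d-\rho$. Along the fiber through $\theta$, the range of $H$ is the tangent space of that manifold at $F(\theta)$. Since $H$ is symmetric, its kernel is constant along the fiber. This kernel is the tangent space of the fiber, so the fiber is an open piece of $\theta+N(\theta)$. For small real $s$, therefore,
\begin{equation}
\label{Leaf}
\begin{gathered}
F(\theta+sv)=F(\theta),\qquad H(\theta+sv)N(\theta)=\{0\},\\
\cL(\theta+sv)=\cL(\theta)\exp\big(sv^T\nabla K(\theta)+\tfrac12cs^2\|v\|^2\big).
\end{gathered}
\end{equation}
The last identity shows that $v^Tx$ is Gaussian under $\mu_\theta$. Hence it holds for all $s\in\Cx$. Moreover $\theta+\R v\subseteq\Theta$, because $\theta+sv$ is the midpoint of the interior point $\theta$ and the point $\theta+2sv$ of $\{\cL<\infty\}$. As $\cL$ has no zero on $\theta+\Cx v$, both $F(\theta+sv)$ and $H_s:=H(\theta+sv)$ extend to entire functions of $s$. So all of (\ref{Leaf}) holds for all $s$. In particular, $T_v$ vanishes on $N(\theta)$ and has its range in $N(\theta)^\perp$.

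Let $P(\theta')$ be the orthogonal projector onto $N(\theta')$, which is analytic on $\Omega$. Let $J$ be the derivative of $\theta'\mapsto P(\theta')v$ at $\theta$. Differentiating $F(\theta'+sP(\theta')v)=F(\theta')$ gives $H_s(I+sJ)=H$ for real $s$. The derivative at $s=0$ gives $T_v=-HJ$, and so $C_v=-(I-P)J$. Since $H_sP=0$,
\[
H_s(I-sC_v)=H
\]
for real $s$, and hence for complex $s$. Suppose that $C_vx=\lambda x$ with $\lambda\neq0$ and $x\in\Cx^d$. Taking $s=1/\lambda$ gives $Hx=0$. Then $T_vx=0$, so $C_vx=0$ and $x=0$. Thus $C_v$ is nilpotent. This proves (\ref{Resolvent}), and shows that $H_s$ has rank $\rho$ and kernel $N(\theta)$.

Now let $\Theta=\R^d$. Fix $y\in\R^d$, and put $\lambda=s^{-2}$ with $s>1$. By convexity,
\[
K(\theta+sv+\lambda y)\leq(1-\lambda)K\Big(\theta+\frac{sv}{1-\lambda}\Big)+\lambda K(\theta+y).
\]
By (\ref{Leaf}), which includes $\nabla K(\theta+sv)=\nabla K(\theta)+csv$, it follows that
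\[
\limsup_{s\to\infty}\big[K(\theta+sv+\lambda y)-K(\theta+sv)-\lambda y^T\nabla K(\theta+sv)\big]\leq\tfrac12c\|v\|^2 .
\]
The bracket is $\log\E e^{Y}$, where $Y$ is $\lambda y^Tx$ centered under $\mu_{\theta+sv}$. Apply the bound to $\pm y$ and use $Y^2\leq e^Y+e^{-Y}$. This gives
\[
\limsup_{s\to\infty}s^{-4}y^T\Gamma(\theta+sv)y\leq2e^{c\|v\|^2/2}.
\]
Since $y$ can be scaled freely, the left side is zero. So the polynomial $y^T\Gamma(\theta+sv)y$ has degree at most three. It is non-negative on $\R$, so its degree is at most two. Thus $HC_v^3=0$. The range of $C_v$ lies in $N(\theta)^\perp$, and hence $C_v^3=0$.
\end{proof}

\subsection{The third derivative determines the null vector}
We use the following theorem of \citet{Wang}; see also \citet{BCW}. \emph{A polynomial map $\Cx^n\to\Cx^n$ of degree at most two, whose Jacobian determinant is a non-zero constant, has a polynomial inverse.} It will show that certain rescaled cumulants of high order tend to zero. Positivity then forces the third to do so as well, in the spirit of \citet{Marcinkiewicz}.

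\begin{Lemma}
\label{Inj}
There is a point $\theta_0\in\Omega$ at which $v\mapsto T_v$ is injective on $N(\theta_0)$.
\end{Lemma}

\begin{proof}
Suppose that $N_0(\theta)=\{v\in N(\theta):T_v=0\}$ is non-zero for all $\theta\in\Omega$. It is the kernel of a matrix that is analytic in $\theta$. So there is an open ball $O\subseteq\Omega$ on which its dimension is constant and its orthogonal projector $P_0$ is analytic. We show that $P_0$ is constant on $O$.

Fix $\theta\in O$ and $v\in N_0(\theta)$. Write $N=N(\theta)$, and let $J$ be the derivative at $\theta$ of $v(\theta')=P_0(\theta')v$. Differentiating $H(\theta')v(\theta')=0$ and using (\ref{Sym}) gives $HJ=-T_v=0$. Hence $Jy\in N$ for all $y$. Define the symmetric trilinear form $B=D^4K(\theta)[v,\cdot,\cdot,\cdot]$. Differentiating $D^3K(\theta')[v(\theta'),\cdot,\cdot]=0$ gives
\begin{equation}
\label{BT}
B[y,\cdot,\cdot]=-T_{Jy}.
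\end{equation}
In particular, $B$ vanishes if one of its arguments lies in $N$. We claim that $B=0$.

\emph{A quadratic map.} For $\theta'$ near $\theta$, let $w(\theta')$ be the unique vector of $N(\theta')$ with $w(\theta')-v\in N^\perp$. It is analytic in $\theta'$, and its derivatives take values in $N^\perp$. Differentiating $Hw=0$ once and twice at $\theta$ gives
\[
Dw(\theta)=0,\qquad D^2w(\theta)[\xi,\xi]=-H^+B[\xi,\xi,\cdot].
\]
For $s>0$, and for $\xi,y\in N^\perp$ near zero, define
\[
\Phi_s(\xi)=\xi+s^2\big(w(\theta+\xi/s)-v\big)\in N^\perp,\qquad
F_s(y)=s\big(F(\theta+sv+y/s)-F(\theta)\big).
\]
For $\theta'=\theta+\xi/s$ we have $\theta'+sw(\theta')=\theta+sv+\Phi_s(\xi)/s$. Lemma~\ref{Lines}, applied at $\theta'$, therefore gives
\begin{equation}
\label{Compose}
F_s(\Phi_s(\xi))=s\big(F(\theta+\xi/s)-F(\theta)\big).
\end{equation}
As $s\to\infty$, the Taylor coefficients at zero of the right side converge to those of $H\xi$. The Taylor coefficients of $\Phi_s$ converge to those of
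\[
\Phi(\xi)=\xi-\tfrac12H^+B[\xi,\xi,\cdot].
\]
By (\ref{BT}), $D\Phi(\xi)$ is the restriction of $I+C_{J\xi}$ to $N^\perp$. Its determinant is one, since $C_{J\xi}$ is nilpotent. By Wang's theorem, $\Phi^{-1}$ is a polynomial map.

We have $\Phi_s(0)=0$ and $D\Phi_s(0)=I$. So each Taylor coefficient of the local inverse of $\Phi_s$ is a fixed polynomial in finitely many coefficients of $\Phi_s$. By (\ref{Compose}), the Taylor coefficients of $F_s$ converge to those of the polynomial
\begin{equation}
\label{Limit}
H\Phi^{-1}(y)=Hy+\tfrac12B[y,y,\cdot]+\cdots .
\end{equation}

\emph{Cumulants.} Fix $y\in N^\perp$. Let $\kappa_n(s)$ and $m_n(s)$ be the $n$th cumulant and central moment of $y^Tx$ under $\mu_{\theta+sv}$. As $T_v=0$, (\ref{Resolvent}) shows that $\kappa_2=m_2$ does not depend on $s$. For $n\geq3$, the coefficient of $\epsilon^{n-1}$ in $y^TF_s(\epsilon y)$ is $s^{2-n}\kappa_n(s)/(n-1)!$. By (\ref{Limit}), $s^{2-n}\kappa_n(s)$ has a finite limit, which equals $B[y,y,y]$ for $n=3$ and is zero for all large $n$.

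The difference $m_n-\kappa_n$ is a sum of products of at least two cumulants, whose orders are at least two and add up to $n$. It is therefore $O(s^{n-4})$. So $m_n(s)=o(s^{n-2})$ for a large even $n$. H\"older's inequality now gives
\[
|\kappa_3(s)|=|m_3(s)|\leq m_2^{(n-3)/(n-2)}\,m_n(s)^{1/(n-2)}=o(s).
\]
Thus $B[y,y,y]=0$ on $N^\perp$, and $B=0$ by symmetry.

By (\ref{BT}), $Jy\in N_0(\theta)$ for all $y$. Since $v\in N_0(\theta)$ was arbitrary, $(I-P_0)(\partial_yP_0)P_0=0$. The derivative of an orthogonal projector is the sum of this block and its transpose. Hence $P_0$ is constant on $O$. A fixed non-zero vector is then annihilated by $H$ on $O$, and by analyticity on $\Theta$. This contradicts (b).
\end{proof}

\subsection{The nullity is at least $M^2$}
We first let the test-points coalesce, as is done for secant varieties by \citet{Griffiths}.

\begin{Lemma}
\label{Coalesce}
For every $\theta\in\Omega$ and all $y_1,\ldots,y_{M-1}\in\R^d$, there is a non-zero $v\in N(\theta)$ such that $T_vy_m=0$ for all $m$.
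\end{Lemma}

\begin{proof}
For small $\epsilon>0$, (a) gives a unit vector $v_\epsilon\in N(\theta)$ with $H(\theta+\epsilon y_m)v_\epsilon=0$ for all $m$. Then $\epsilon^{-1}(H(\theta+\epsilon y_m)-H(\theta))v_\epsilon=0$. Take a limit point $v$ as $\epsilon\to0$ and use (\ref{Sym}).
\end{proof}

From now on the base point is the point $\theta_0$ of Lemma~\ref{Inj}. Put $N=N(\theta_0)$ and $\cT=\{T_v:v\in N\}$, so that $\dim\cT=d-\rho$. The next bound has the same form as the bound of \citet{Meshulam} for spaces of nilpotent complex symmetric matrices. Here the underlying bilinear form may be degenerate, and positivity of $\Gamma$ makes up for this.

\begin{Lemma}
\label{Quarter}
Let $\cW\subseteq\R^d$ be a subspace of dimension $r$. The matrices in $\cT$ whose range lies in $\cW$ form a space of dimension at most $r^2/4$.
\end{Lemma}

\begin{proof}
Choose a $d\times r$ matrix $Q$ whose columns are a basis of $\cW$, such that $Q^TH^+Q=\diag(I_a,-\Delta)$ with $\Delta$ diagonal and having entries in $\{0,1\}$. A matrix $T=T_v$ with range in $\cW$ equals $QAQ^T$ for a unique symmetric $A$. It suffices to show that $T=0$ whenever the off-diagonal $a\times(r-a)$ block of $A$ vanishes, since $a(r-a)\leq r^2/4$.

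So let $A=\diag(A_1,A_2)$. As $H^+QAQ^T$ is nilpotent, so is $Q^TH^+QA=\diag(A_1,-\Delta A_2)$. The symmetric matrices $A_1$ and $\Delta A_2\Delta$ are then nilpotent, and hence zero. Therefore
\[
TH^+T=-Q\diag(0,A_2\Delta A_2)Q^T\preceq0,\qquad TH^+TH^+T=0 .
\]
By (\ref{Resolvent}), $\Gamma(\theta_0)+sT\succeq\Gamma(\theta_0+sv)\succeq0$ for all real $s$. This forces $T=0$.
\end{proof}

The range inclusion in the next proof is a standard device for locally linearly dependent operators; see \citet{Bresar}.

\begin{Lemma}
\label{Square}
Let $k\geq1$, and let $\cS\subseteq\cT$ be a subspace such that any $k-1$ vectors are annihilated by some non-zero member of $\cS$. Then $\dim\cS\geq k^2$.
\end{Lemma}

\begin{proof}
For $k=1$ the hypothesis says that $\cS\neq\{0\}$. Let $k\geq2$. Choose $y$ such that $r=\dim\cS y$ is maximal and $\cS y\not\subseteq y^\perp$. Both conditions hold for almost every $y$, the second because $\cS$ contains a non-zero symmetric matrix. The space $\cS'=\{T\in\cS:Ty=0\}$ satisfies the hypothesis with $k-1$ in place of $k$. By induction, $\dim\cS'\geq(k-1)^2$.

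Choose $A_1,\ldots,A_r\in\cS$ such that the vectors $A_iy$ are a basis of $\cS y$. Let $T\in\cS'$, $x\in\R^d$ and $\epsilon\neq0$. The $r+1$ vectors
\[
A_1(y+\epsilon x),\ \ldots,\ A_r(y+\epsilon x),\quad Tx=\epsilon^{-1}T(y+\epsilon x)
\]
lie in $\cS(y+\epsilon x)$, so they are linearly dependent. Letting $\epsilon\to0$ gives $Tx\in\cS y$. Also $y^TTx=0$. Hence every member of $\cS'$ has its range in $\cS y\cap y^\perp$, which has dimension $r-1$. Lemma~\ref{Quarter} gives $(k-1)^2\leq(r-1)^2/4$, that is, $r\geq2k-1$. Thus $\dim\cS=r+\dim\cS'\geq k^2$.
\end{proof}

By Lemmas~\ref{Inj} and~\ref{Coalesce}, $\cT$ satisfies the hypothesis of Lemma~\ref{Square} with $k=M$. Hence $d-\rho\geq M^2$. Lemma~\ref{Quarter} with $\cW=N^\perp$ then gives $M^2\leq\rho^2/4$, that is, $\rho\geq2M$.

\subsection{The rank is at least $3M$}
Assume that $\Theta=\R^d$. Let $b$ be the largest eigenvalue of $\Gamma(\theta_0)$. Let $j$ be the maximum, over $\theta\in\theta_0+N$, of the number of eigenvalues of $\Gamma(\theta)$ that exceed $b$, counted with multiplicity. We show that $M\leq j\leq\rho/3$.

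Let $n\in N$. By Lemma~\ref{Lines},
\[
\Gamma(\theta_0+sn)=\Gamma(\theta_0)+sT_n+s^2HC_n^2 .
\]
The matrix $C_n$ vanishes on $N$, maps the $\rho$-dimensional space $N^\perp$ into itself, and satisfies $C_n^3=0$. The rank of $C_n^2$ is the number of Jordan blocks of size three, so it is at most $\rho/3$. For $x\in\ker C_n^2$, the function $x^T\Gamma(\theta_0+sn)x$ is affine in $s$ and non-negative, hence constant. So $x^T\Gamma(\theta_0+n)x\leq b\|x\|^2$ on a subspace of codimension at most $\rho/3$. By the Courant--Fischer theorem, $j\leq\rho/3$.

Suppose that $j\leq M-1$. Let the maximum be attained at $\theta_1=\theta_0+n$, and let $y_1,\ldots,y_j$ be orthonormal eigenvectors of $\Gamma(\theta_1)$ with eigenvalues exceeding $b$. Lemma~\ref{Coalesce} at $\theta_1$ gives a non-zero $v\in N(\theta_1)=N$ with $\partial_vH(\theta_1)y_i=0$ for all $i$. By (\ref{Resolvent}) at $\theta_1$,
\begin{equation}
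\label{Keep}
\Gamma(\theta_1+sv)y_i=\Gamma(\theta_1)y_i\qquad\text{for all }s\in\R\text{ and }i\leq j .
\end{equation}
On the other hand, differentiating $H(\theta_0+n+sv)=H(I-C_n-sC_v)^{-1}$ gives
\[
\partial_vH(\theta_1)=H(\theta_1)C_v(I-C_n)^{-1}.
\]
This matrix is non-zero: $C_v\neq0$ by Lemma~\ref{Inj}, the range of $C_v$ lies in $N^\perp$, and $H(\theta_1)$ is injective on $N^\perp$. So $\Gamma(\theta_1+sv)$ is a non-constant, positive semidefinite matrix polynomial in $s$, and its largest eigenvalue is unbounded. By (\ref{Keep}) it also keeps the $j$ eigenvalues belonging to $y_1,\ldots,y_j$. For large $s$ it thus has at least $j+1$ eigenvalues exceeding $b$, contrary to the definition of $j$.

Hence $\rho\geq3j\geq3M$. This completes the proofs of Proposition~\ref{Core} and Theorem~\ref{Gaussianity}. \qed

\section{Proof of Theorem \ref{Main}}
\label{MainProof}
Fix $k\geq1$ and symmetric $n\times n$ matrices $B_1,\ldots,B_M$. We claim that, for almost every $(s_1,\ldots,s_M)\in(\R^{p_k})^M$, the equations
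\begin{equation}
\label{Intertwine}
\Sigma_{S_k}(s_m)Y=YB_m,\qquad m=1,\ldots,M,
\end{equation}
have no non-zero solution $Y\in\R^{p_k\times n}$.

The space $\R^n$ is an orthogonal sum of finitely many minimal common invariant subspaces of the $B_m$, and $Y$ can be restricted to each of them. We may therefore assume that $\R^n$ itself is minimal. Suppose that (\ref{Intertwine}) has a non-zero solution on a set of positive measure. The minors of this linear system are analytic, so it has a non-zero solution for every $(s_1,\ldots,s_M)$. Take $s_1=\cdots=s_M$. The kernel of a non-zero solution $Y$ is invariant under all $B_m$, so $Y$ is injective. Then $YB_1=\cdots=YB_M$ gives $B_1=\cdots=B_M$. By minimality, $n=1$ and all $B_m$ equal one number $c$. Thus (\ref{Intertwine}) is the system (\ref{Common}), and it is solvable at all test-points. By Theorem~\ref{Gaussianity}, $S_k$ has a Gaussian direction. This contradiction proves the claim.

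The vectors $U_k^Tt_m$ form a system of coordinates on $(\R^p)^M$. For $j\neq k$, apply the claim with $B_m=\Sigma_{S_j}(U_j^Tt_m)$ and use Fubini's theorem. The set on which a non-zero solution exists is closed, hence measurable. We find that for almost every $(t_1,\ldots,t_M)$,
\begin{equation}
\label{NoInt}
\Sigma_{S_k}(U_k^Tt_m)Y=Y\Sigma_{S_j}(U_j^Tt_m)\ \text{ for all }m\quad\Longrightarrow\quad Y=0 ,
\end{equation}
simultaneously for all $j\neq k$ with $k\geq1$. By transposition, (\ref{NoInt}) also holds for $k=0$.

Let $\cW$ be a common invariant subspace of the matrices $\Sigma_Z(t_m)$, with orthogonal projector $\Pi$. These matrices are symmetric, so they commute with $\Pi$. By (\ref{Block}) and (\ref{NoInt}), the off-diagonal blocks of $U^T\Pi U$ vanish. Hence $\cW=\bigoplus_k(\cW\cap\cV_k)$. Each summand is invariant, so a minimal $\cW$ lies in a single $\cV_k$. \qed

\section{Proof of Corollary \ref{Full}}
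\label{FullProof}
We have $\Sigma_{S_0}\equiv c_0I$. By Theorem~\ref{Gaussianity}, almost surely no other block in (\ref{Block}) has a common eigenvector with eigenvalue $c_0$ at the first $M$ test-points. Hence $\cW_0=\cV_0$. By Theorem~\ref{Main}, each $\cW_i$ with $i\geq1$ lies in one $\cV_k$ with $k\geq1$. Each such $\cV_k$ is then the sum of the $\cW_i$ that it contains.

Condition on the $\cW_i$. The function $t\mapsto\Pi_i\Sigma_Z(t)\Pi_j$ is analytic, so almost surely $i$ and $j$ are joined exactly when it is not identically zero. By (\ref{Block}), no edge joins different source subspaces. If the pieces of some $\cV_k$ were not connected, one component would span a proper non-zero subspace of $\cV_k$ that is invariant under $\Sigma_Z(t)$ for all $t$. By Lemma~\ref{Split}, $S_k$ would not be irreducible. \qed

\section{Proof of Theorem \ref{ExpTh}}
\label{ExpProof}
Proposition~\ref{Core} applies with $\mu=P_X$. It gives $d\geq M(M+3)$ if $\Theta=\R^d$, and $d\geq M(M+2)$ in general. The deduction of Theorem~\ref{Gaussianity} from it is unchanged. In the coordinates $U_k^Tt$, the set of admissible test-points of $Z$ is the product of the convex open sets of admissible test-points of the sources. Appendices~\ref{MainProof} and~\ref{FullProof} apply with the test-points restricted to these sets, and with $\Sigma_{S_0}\equiv I$ for a white Gaussian source. \qed

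\section{Proof of Theorem \ref{Sharp}}
\label{SharpProof}
We construct Gaussian mixtures that satisfy (a) and (b) of Proposition~\ref{Core}. The bilinear structure is modeled on the examples of \citet{Gordan}. Two observations will be used. If $F$ is constant on the line $\theta+\R v$, then $H(\theta)v=0$. If $H(\theta)v=0$ for all $\theta$, then $v^TF$ is constant. For $y\in\R^k$ put
\[
\psi_k(y)=\log\Big(\frac1k\sum_{i=1}^k\cosh y_i\Big).
\]
Since $\nabla^2\psi_k(0)=I/k$, the image of $\nabla\psi_k$ has non-empty interior.

\subsection{A source of dimension $M(M+3)$}
Write $\theta=(\Xi,\xi,\eta,w)$ with $\Xi\in\R^{M\times M}$ and $\xi,\eta,w\in\R^M$, and let
\[
K(\theta)=\tfrac12c\|\theta\|^2+b\,\eta^Tw+\psi_M(b\,\Xi w+\xi).
\]
Take $c=\tau^2/2$ for $u_{\rm G}$ and $c=1$ for $u_{\rm E}$. For small $b>0$, this is the log-Laplace transform of an equal mixture $\mu$ of $2M$ Gaussians whose covariances have all eigenvalues in $(0,2c)$. For $u_{\rm E}$ let $P_X=\mu$. For $u_{\rm G}$ the measure $e^{\|x\|^2/2\tau^2}d\mu$ is finite, and we let $P_X$ be its normalization, which is again a Gaussian mixture.

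With $g=\nabla\psi_M(b\,\Xi w+\xi)$ we have
\[
F(\theta)=\big(b\,gw^T,\ g,\ b\,w,\ h\big),\qquad h=b\,\eta+b\,\Xi^Tg .
\]
For any $V\in\R^{M\times M}$, the map $F$ is constant on the line through $\theta$ with direction
\[
(V,\ -bVw,\ -V^Tg,\ 0).
\]
Given $M$ points, with corresponding values $(w_m,g_m)$, choose non-zero $\alpha,\beta\in\R^M$ with $\alpha\perp g_m-g_1$ and $\beta\perp w_m-w_1$ for $m=2,\ldots,M$. For $V=\alpha\beta^T$ the direction is the same at all $M$ points. This proves (a).

As $\theta$ varies, $(g,w,h)$ covers a non-empty open subset of $\R^{3M}$. On this set the functions $1$, $g_iw_l$, $g_i$, $w_l$ and $h_l$ are linearly independent. So $v^TF$ is constant only for $v=0$. This proves (b).

\subsection{White sources}
\label{White}
Let $k=M+1$. For $u_{\rm G}$ put $n=M$ and $\delta=1/(4(1+\tau^2))$. For $u_{\rm E}$ put $n=M+1$ and $\delta=0$. Let $\sigma^2=1-\delta/k$. The vector $X$ has coordinates $X_{il}$, $Y_i$ and $W_l$, for $i\leq k$ and $l\leq n$, except that the $Y_i$ are omitted for $u_{\rm E}$. Its dimension is $M(M+3)+1$ for $u_{\rm G}$ and $M(M+3)+2$ for $u_{\rm E}$.

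Draw $(\iota,\varepsilon)$ uniformly from $\{1,\ldots,k\}\times\{-1,1\}$. Given $(\iota,\varepsilon)$, let the following be independent:
\[
(X_{\iota l},W_l)\sim\mathcal N\left(0,\begin{bmatrix}\sigma^2+\delta&\varepsilon/2\\ \varepsilon/2&1\end{bmatrix}\right),\qquad
X_{il}\sim\mathcal N(0,\sigma^2)\ \ (i\neq\iota),\qquad
Y\sim\mathcal N(\varepsilon\sqrt\delta\,e_\iota,\sigma^2I).
\]
Since $\sigma^2+\delta/k=1$ and $\varepsilon$ is symmetric, $X$ is white.

We compute $\mu$ for $u_{\rm G}$. The weight $e^{-\|x\|^2/2\tau^2}$ leaves the mixture weights equal, by symmetry. It turns the variance $\sigma^2$ into $c=\sigma^2\tau^2/(\sigma^2+\tau^2)$, and the conditional mean of $Y$ into $\varepsilon b'e_\iota$ with $b'>0$. For the pair $(X_{\iota l},W_l)$, apply the weight in $W_l$ first. This lowers the variance of $X_{\iota l}$ by $(1/4)/(1+\tau^2)=\delta$, to $\sigma^2$. The weight in $X_{\iota l}$ then turns this variance into $c$ as well. The final covariance of the pair is $\varepsilon b$ with $b>0$, and the final variance $a$ of $W_l$ does not depend on $(\iota,\varepsilon)$. Writing $\theta=(\Xi,\xi,w)\in\R^{k\times n}\times\R^k\times\R^n$, we obtain
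\[
K(\theta)=\tfrac12c\big(\|\Xi\|_F^2+\|\xi\|^2\big)+\tfrac12a\|w\|^2+\psi_k(y),\qquad y=b\,\Xi w+b'\xi .
\]
For $u_{\rm E}$ the same formula holds with $a=c=1$ and $b=1/2$. In that case $\xi$, and the corresponding entries below, are omitted. With $g=\nabla\psi_k(y)$,
\[
F(\theta)=\big(b\,gw^T,\ b'g,\ (a-c)w+b\,\Xi^Tg\big).
\]
This map is constant on the line through $\theta$ with direction $(\alpha\beta^T,\beta_0\alpha,0)$ whenever
\begin{equation}
\label{Conditions}
\alpha^Tg=0,\qquad b\,\beta^Tw+b'\beta_0=0 .
\end{equation}
Both $\alpha$ and $(\beta,\beta_0)$ range over $\R^{M+1}$, where $\beta_0$ is absent for $u_{\rm E}$. So (\ref{Conditions}) has non-zero solutions at any $M$ points simultaneously. This proves (a).

For (b), suppose that $v=(V,v',v'')$ makes
\[
v^TF=b\,g^TVw+b'g^Tv'+(a-c)w^Tv''+b\,g^T\Xi v''
\]
constant. If $v''\neq0$, we can vary $\Xi v''$ freely while keeping $w$ and $y$ fixed, with $g\neq0$. For $u_{\rm G}$ this is done by adjusting $\xi$. For $u_{\rm E}$ it is done by taking $w$ linearly independent of $v''$. This changes $v^TF$, so $v''=0$. As $(g,w)$ covers a non-empty open set, $V=0$ and $v'=0$ follow.

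\subsection{Passing to an irreducible source}
\label{Factor}
Split any of these vectors orthogonally into independent irreducible factors. By (\ref{Block}), $H$ is block diagonal, and each block depends only on its own coordinates. Every factor inherits (b). If every factor had $M$ points without a common non-zero null vector, concatenating these points would contradict (a). So some factor satisfies (a). By Proposition~\ref{Core}, its dimension is at least $M(M+3)\geq4$.

Replace $X$ by this factor. In the first construction it is the whole vector, and in the second it is white. It is a finite Gaussian mixture. It is not Gaussian, since a Gaussian vector of dimension greater than one splits along an eigenvector of its covariance.

Finally, let the sources be two independent copies of $X$. For any $t_1,\ldots,t_M$, (a) gives unit vectors $v_1\in\cV_1$ and $v_2\in\cV_2$ with $\Sigma_Z(t_m)v_i=cv_i$ for all $m$. The line spanned by $v_1+v_2$ is a minimal common invariant subspace that lies in neither source subspace. \qed

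\section{Proof of Proposition \ref{AnyRule}}
\label{AnyRuleProof}
Use the construction of Appendix~\ref{White} with $M'$ in place of $M$. At any $M$ points, (\ref{Conditions}) leaves at least $M'+1-M$ dimensions for each of $\alpha$ and $(\beta,\beta_0)$. The common null space therefore has dimension at least $(\lfloor\sqrt M\rfloor+1)^2>M$.

Let $X$ be the irreducible factor found in Appendix~\ref{Factor}. The other factors have total dimension at most two and satisfy (b). By Proposition~\ref{Core} with one test-point, each of them has a point at which its block of $H$ is invertible. Fixing their coordinates at such points shows that the common null space for $X$ also has dimension greater than $M$, at any $M$ points.

Suppose that a rule as in the statement exists. By Fubini's theorem, there are test-points $t_1,\ldots,t_M$ at which it succeeds for Haar-almost every $U$. Let $\mathcal G$ be the compact group of orthogonal matrices that fix each $t_m$. By invariance of Haar measure and Fubini's theorem, there is a $U$ such that the rule succeeds for the mixing matrix $GU$ for Haar-almost every $G\in\mathcal G$. Put $Z=US$. For $G\in\mathcal G$,
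\[
\Sigma_{GZ}(t_m)=G\,\Sigma_Z(t_m)\,G^T .
\]
By the dimension bound, there are unit vectors $v_1\in\cV_1$ and $v_2\in\cV_2$ that are orthogonal to all $t_m$ and satisfy $\Sigma_Z(t_m)v_i=cv_i$ for all $m$. Let $R$ be the rotation by $\pi/4$ in their span. Then $R\in\mathcal G$, and $R$ commutes with every $\Sigma_Z(t_m)$. Also $R\cV_1$ is neither $\cV_1$ nor $\cV_2$. So $GU$ and $GRU$ give the same input to the rule but have different source subspaces. Since $G\mapsto GR$ preserves Haar measure on $\mathcal G$, the rule succeeds for both of them for almost every $G$. This is a contradiction. \qed

\end{document}
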